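# Day-ahead bidding with coupled hours: a submodular framework and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Generation Company (GC) submits one bid curve per hour to a uniform-price day-ahead market without network constraints. Its bids move the spot prices, and it knows its competitors' bids only through scenarios. When bids are not tied to generators and their number is free, the one-hour problem is known to be polynomial. Ramp limits and start-up costs, however, couple the hours. We solve the coupled problem exactly, in time polynomial in the numbers of hours, scenarios and bids, for a class of submodular production costs. This class includes a thermal unit with ramp limits, minimum output and start-up costs, but no minimum up or down times. It also includes fleets of any size with convex piecewise linear production costs and linear cycling costs, started from an economic dispatch. We then classify every fixed, finite, convex piecewise linear cost applied to sales plus a scenario-dependent own load. The problem is polynomial if the cost is submodular after reversing the sign of some hours, and strongly NP-hard otherwise. Even without own load, three hours are strongly NP-hard with one energy budget or with two ramp-limited generators.

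*Keywords:* Electricity markets, Strategic bidding, Unit commitment, Submodular functions, Computational complexity

## 1. Introduction

In a day-ahead market, a Generation Company (GC) sends its bids for all hours of the next day at once. The Market Operator (MO) clears these hourly bids separately, and the GC must deliver the resulting profile. A large GC therefore has to account for its influence on prices, for the unknown bids of its competitors, and for the limited flexibility of its plants. Ignoring the last point can produce sales that violate ramp limits (D'Andreagiovanni et al., 2016).

Known polynomial algorithms leave out at least one of these three features. For a price taker, the commitment of a single unit is polynomial, both in deterministic models (Frangioni & Gentile, 2006) and in certain models on scenario trees (Pan et al., 2016). With linear operating constraints, the bid curves of a price taker are found by linear programming (Yinjun-Wang & Udell, 2026; Bernardelli & Gualandi, 2026).

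For a price maker, de la Torre et al. (2002) and Baillo et al. (2004) use mixed integer programming, respectively without and with uncertainty. Anderson & Philpott (2002) derive optimality conditions for one period. Philpott & Schultz (2006) treat start-up costs when a new curve is submitted before each period.

The closest work is that of De Boeck et al. They show that the one-hour Stochastic Bidding Problem (SBP), with one bid per generator, is strongly NP-hard. They solve in polynomial time the variant SBP-R, in which bids are independent of the generators. Their costs separate over the hours, and their dynamic program scans the prices of one hour in increasing order. With coupled hours there is no such common order, since a scenario can have a low price in one hour and a high price in the next.

We study the *Multi-hour Stochastic Bidding Problem* (MSBP), which extends SBP-R to costs that couple the hours. Our starting point is an exchange property. Replacing two bid curves by their pointwise maximum and minimum only permutes their two market outcomes, in every scenario. We obtain three results.

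1. MSBP is polynomial for the submodular cost models of Section 3.1, with continuous quantities and binary-encoded data. For pairwise models on a discrete grid, it is a single minimum cut problem.
2. Three plant models, specified in Section 2.2, belong to this class. Two of them are fleets of heterogeneous generators. Generators are substitutes, so this requires a reformulation of the dispatch problem.
3. For a fixed finite convex piecewise linear cost and scenario-dependent own load, submodularity up to signs is exactly the condition for polynomial solvability, unless P = NP. For nonconvex continuous piecewise linear costs, it is exactly the condition for an additive approximation scheme.

To our knowledge, these are the first exact polynomial algorithms for simultaneous hourly bids that combine price making, scenarios and intertemporal constraints.

We use the lattice methods of Topkis (1978) and the cut constructions of Picard & Ratliff (1975) and Ishikawa (2003). Selecting intervals in place of values is in the spirit of the work of Kumar (2004) on temporal constraints. The contrast between submodularity and hardness is familiar from valued constraint satisfaction (Cohen et al., 2006).

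Section 2 describes the problem and proves the exchange property and the hardness results. Section 3 develops the algorithms and completes the classification. Section 4 compares the results with the one-hour case, and Section 5 concludes.

## 2. The multi-hour stochastic bidding problem

### *2.1. Problem description*

There are $T$ hours and a finite set $S$ of scenarios. A scenario $s$ consists of:

- a probability $p_s>0$;
- a demand $d_t^s\ge0$ for each hour $t$;
- competitor bids (price, quantity) for each hour, with prices in $[0,\bar\pi]$ and total quantity above $d_t^s$;
- a cost $C^s(x)\in\mathbb R\cup\{+\infty\}$ for delivering the profile $x\in\mathbb R^T$.

Before the scenario is known, the GC places any number of bids for each hour, with prices in $[0,\bar\pi]$ and total quantity at most $\bar q$. We use the clearing rule of De Boeck et al. The MO accepts bids by increasing price until the demand is met, and the GC has priority in ties. The spot price is the lowest price at which the cumulative offered quantity strictly exceeds the demand.

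Let $\pi_t^s$ be the spot price and $x_t^s$ the quantity sold by the GC. Problem MSBP maximizes

$$P=\sum_{s\in S}p_s\Big(\sum_{t=1}^T\pi_t^sx_t^s-C^s(x^s)\Big).$$

All data are rational. Piecewise linear functions have finitely many explicitly given rational pieces.

We write $a^+=\max\{a,0\}$, and $[\,\cdot\,]$ for the indicator of a condition. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. A function $F$ is *submodular* if

$$F(v\vee v')+F(v\wedge v')\le F(v)+F(v').$$

For $\sigma\in\{-1,1\}^T$, it is *$\sigma$-submodular* if it becomes submodular when the quantities of each hour $t$ are multiplied by $\sigma_t$.

### *2.2. Variants of MSBP*

In the first three variants, the GC owns a plant with output $y\in\mathbb R^T$ and cost $G(y)$, together with resources that do not couple the hours:

$$C^s(x)=\min_y\Big\{G(y)+\sum_t\psi_t^s(x_t-y_t)\Big\}.\tag{1}$$

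Each $\psi_t^s$ is convex and piecewise linear on a closed interval, and infinite outside it. It can represent any number of flexible generators, renewable output, own load and imbalance charges. With no plant and $T=1$, this includes SBP-R.

**(P1) Thermal unit.** The output lies in $\{0\}\cup[\underline y,\bar y]$, with $\underline y>0$. The production cost is continuous and piecewise linear on $[\underline y,\bar y]$, and need not be convex. Output can rise by at most $R$ per hour, and is at most $V$ in a start-up hour, where $\underline y\le V\le\underline y+R$. Analogous limits apply to decreases and shut-downs. A shut-down has a fixed nonnegative cost. A start-up after $\tau$ idle hours costs $\sum_{h\le\min\{\tau,H\}}\delta_h$, where $\delta_1\ge\dots\ge\delta_H\ge0$. The history before hour 1 is given. There are no minimum up or down times.

**(P2) Fleet with cycling costs.** Generator $j\in\{1,\dots,m\}$ produces $u_{jt}\in[0,\bar q_j]$ at cost

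$$f_j(u_{jt})+K_j(u_{jt}-u_{j,t-1})^+,$$

and $y_t=\sum_ju_{jt}$. The convex piecewise linear functions $f_j$ and the coefficients $K_j\ge0$ are arbitrary. The initial vector $u_0$ is an economic dispatch: it minimizes $\sum_jf_j$ among feasible vectors with the same total. For example, it may be zero.

**(P3) Ordered fleet with commitment.** Generator $j$ has online capacity $u_{jt}\in[0,\bar q_j]$. It pays a no-load cost $a_ju_{jt}$ and a start-up cost $K_j(u_{jt}-u_{j,t-1})^+$. It produces any amount in $[0,u_{jt}]$ at unit cost $c_j$, and $y_t$ is the total production. Generators that are cheaper to run are more expensive to start:

$$c_1\le\dots\le c_m,\qquad a_1\le\dots\le a_m,\qquad K_1\ge\dots\ge K_m\ge0.$$

Initially, $u_{j0}>0$ implies $u_{i0}=\bar q_i$ for all $i<j$.

In (P2) and (P3), we may also require all $u_{jt}$, including those for $t=0$, to be integers, provided the capacities are integers given in unary. Taking $\bar q_j=1$ gives on/off units of equal size. Ramp limits on the total output $y$ are allowed.

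The last variant isolates the effect of the technology.

**MSBP($C$).** The horizon $T$ and a continuous piecewise linear function $C:\mathbb R^T\to\mathbb R$ are fixed. Each scenario specifies a vector $w^s\in\mathbb Q^T$ of own load net of renewable output, and $C^s(x)=C(x+w^s)$. Finiteness of $C$ corresponds to settling deviations at a finite charge.

### *2.3. Spot and bid prices*

Let $0=\lambda_0<\dots<\lambda_n=\bar\pi$ list all competitor prices, together with $0$ and $\bar\pi$. Rounding the GC's bid prices up to this list preserves their order relative to the competitors' bids. Sales are unchanged and spot prices do not fall. We can therefore describe the bids of one hour by a *curve*

$$0\le Q_0\le\dots\le Q_n\le\bar q,$$

where $Q_i$ is the quantity offered at prices up to $\lambda_i$. A *strategy* consists of one curve per hour.

Fix an hour and a scenario. The residual demand $r_i$ is the demand minus the competitors' quantity at prices strictly below $\lambda_i$. Let $r_{n+1}<0$ be the demand minus their total quantity. The clearing rule gives

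$$k(Q)=\min\{i:Q_i>r_{i+1}\},\qquad \pi(Q)=\lambda_{k(Q)},\qquad x(Q)=\min\{Q_{k(Q)},r_{k(Q)}\}.$$

Set $Q_{-1}=0$. If an index $k$ satisfies $Q_{k-1}\le r_k$ and $Q_k\ge r_{k+1}$, then

$$\max_i\min\{Q_i,r_i\}=\min\{Q_k,r_k\}\in[r_{k+1},r_k].\tag{2}$$

Indeed, the terms with $i<k$ are at most $Q_{k-1}$, and those with $i>k$ are at most $r_{k+1}$. Both bounds are at most $\min\{Q_k,r_k\}$. Taking $k=k(Q)$ yields

$$x(Q)=\max_i\min\{Q_i,r_i\}.\tag{3}$$

Thus $x(Q)$ is nondecreasing in $Q$, while $\pi(Q)$ is nonincreasing.

**Lemma 1.** *For any curves $Q$ and $Q'$,*

$$
\begin{aligned}
k(Q\vee Q')&=\min\{k(Q),k(Q')\},& x(Q\vee Q')&=\max\{x(Q),x(Q')\},\\
k(Q\wedge Q')&=\max\{k(Q),k(Q')\},& x(Q\wedge Q')&=\min\{x(Q),x(Q')\}.
\end{aligned}
$$

*The outcomes $(\pi,x)$ of $Q\vee Q'$ and $Q\wedge Q'$ are those of $Q$ and $Q'$, in some order. Consequently, if all $C^s$ are $\sigma$-submodular, then $-P$ is $\sigma$-submodular on the set of strategies.*

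*Proof.* The set $\{i:Q_i>r_{i+1}\}$ equals $\{k(Q),\dots,n\}$. Taking unions and intersections gives the identities for $k$.

Assume $k=k(Q)\le k'=k(Q')$. If $k=k'$, all four prices agree, and the identities for $x$ follow from $x=\min\{Q_k,r_k\}$.

If $k<k'$, then $Q'_k\le r_{k+1}<Q_k$, so $x(Q\vee Q')=x(Q)$. Also $Q_{k'}\ge Q_k>r_{k+1}\ge r_{k'}$, so $x(Q\wedge Q')=x(Q')$. Finally, $x(Q)\ge r_{k+1}\ge r_{k'}\ge x(Q')$.

The sum of the two revenues is therefore preserved in every hour and scenario. The last statement follows by applying the $\sigma$-submodular inequality to each $C^s$. □

### *2.4. Theoretical complexity*

We first show that one curve can encode many independent binary choices. A *site* is either a *fixed* set $\{\ell\}$ or a *free* set $\{\ell,\ell+1\}$, where $\ell$ is a positive integer. Each hour has its own family of pairwise disjoint sites.

Fix a positive integer $L$ and let $M=4L$. A site $A$ has an offset $\eta_A\in[-L,L]$, equal to zero if $A$ is fixed. It defines the following hourly market:

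- if $A=\{\ell\}$, the demand is $\ell$ and the competitors bid $(M\ell,\ \ell+1)$;
- if $A=\{\ell,\ell+1\}$, the demand is $\ell+1$ and they bid $(M\ell+\eta_A,\ 1)$ and $(M(\ell+1)+\eta_A,\ \ell+2)$.

Scenario $s$ uses the market of one site $A(s,t)$ in each hour $t$. We take $\bar\pi$ and $\bar q$ to be the largest price and demand that occur. A *selection* chooses $x_A\in A$ for every site, and defines $x_t^s=x_{A(s,t)}$.

**Lemma 2.** *Suppose that each $C^s$ is finite at all selections and is $L$-Lipschitz for the $\ell_1$ norm where it is finite. Up to an explicit additive constant, the optimal profit is the maximum over selections of*

$$\sum_sp_s\Big(\sum_t\eta_{A(s,t)}x_t^s-C^s(x^s)\Big).\tag{4}$$

*Proof.* Given a selection, build each curve by raising its cumulative quantity to $x_A$ at price $M\min A+\eta_A$. Both these prices and these quantities increase along the sites.

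In the market of a fixed site, the GC sells $\ell$ at price $M\ell$. In that of a free site with $x_A=\ell+1$, it sells $\ell+1$ at price $M\ell+\eta_A$. If instead $x_A=\ell$, the demand is met but not exceeded at that price. Any later bid of the GC has price at least $M(\ell+2)-L$, so it sells $\ell$ at price $M(\ell+1)+\eta_A$.

Call the resulting price $\pi_A(x_A)$. The revenue is $M\ell^2$ at a fixed site and $M\ell(\ell+1)+\eta_Ax_A$ at a free site. Hence every value of (4) is attained, up to a common constant.

Conversely, take a strategy with finite profit. The quantity $x$ that it sells in the market of $A$ is the same in all scenarios using $A$, and $x\le\max A$. Round $x$ up to the nearest $x_A\in A$.

The original spot price is at most $\pi_A(x_A)$. If $x_A=\ell$, this holds because the competitors alone exceed the demand at that price. If $x_A=\ell+1$, it holds because $x>\ell$, so their first bid is not fully accepted.

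Passing to this selection raises the revenue by at least $\pi_A(x_A)(x_A-x)\ge L(x_A-x)$ in each market. By the Lipschitz bound, this covers the increase in cost. □

**Theorem 3.** *If $C$ is not $\sigma$-submodular for any $\sigma$, then MSBP($C$) is strongly NP-hard.*

*Proof.* For $t\ne t'$ and $\delta,\delta'>0$, consider the mixed difference

$$\gamma=C(a+\delta e_t+\delta'e_{t'})-C(a+\delta e_t)-C(a+\delta'e_{t'})+C(a).$$

A finite function on $\mathbb R^T$ is submodular if and only if all its mixed differences are nonpositive (Topkis, 1978). So $C$ is $\sigma$-submodular exactly when $\sigma_t\ne\sigma_{t'}$ for every positive difference and $\sigma_t=\sigma_{t'}$ for every negative one.

These conditions have no solution, so they contain a cycle with an odd number of conditions of the first kind (Harary, 1953). We obtain hours $t_0,t_1,\dots,t_h=t_0$ and nonzero mixed differences $\gamma_i$ in the planes $(t_{i-1},t_i)$, an odd number of which are positive.

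By continuity, the corresponding rectangles can be taken rational. Cut them into squares of a common side. Mixed differences are additive, so each rectangle contains a square with the same sign. After a fixed change of units, we may thus assume that $\gamma_i$ is the mixed difference on a unit square with rational lower corner $a^i$. Let $L$ be an integer Lipschitz constant of $C$.

We reduce from Max-Cut on graphs of maximum degree three, which is NP-hard (Yannakakis, 1978). We may assume that no vertex is isolated. The instance is built as follows.

- Each vertex receives a free site in hour $t_0$.
- Each edge receives new free sites in hours $t_1,\dots,t_{h-1}$. With the sites of its endpoints, they form a path of $h$ *links*.
- Each link is a scenario. It uses its two free sites, and the fixed site $\{1\}$ in all other hours.
- For the $i$th link of a path, $w^s$ translates the vector of lowest site levels to $a^i$.

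Scenarios are equiprobable. The free sites of each hour are $\{2,3\},\{4,5\},\dots$

Let $\zeta,\zeta'\in\{0,1\}$ be the choices at the two free sites of a link with mixed difference $\gamma$. Since $2\zeta\zeta'=\zeta+\zeta'-[\zeta\ne\zeta']$, its cost has the form

$$b_0+b\zeta+b'\zeta'-\frac\gamma2[\zeta\ne\zeta'].$$

Each of $b$ and $b'$ is an average of two unit differences of $C$, and so lies in $[-L,L]$. Let $\eta_A$ be the average of the linear coefficients of site $A$ over the links using it. All linear terms in (4) then cancel.

Up to a constant, a link now incurs a penalty $|\gamma|/2$ if $\gamma>0$ and its choices agree, or if $\gamma<0$ and they differ. Each path has an odd number of positive links. Its inner sites can therefore avoid all penalties exactly when its endpoints differ. Otherwise its least penalty is $\mu=\min_i|\gamma_i|/2$. By Lemma 2, the optimal profit is an explicit constant plus

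$$\frac{\mu}{|S|}\times(\text{size of a maximum cut}).\tag{5}$$

Each free site lies in at most three links. Prices, quantities and own loads thus have polynomial magnitude and a common denominator that depends only on $C$. The probabilities are $1/|S|$. □

For two basic technologies, uncertainty about the market alone is enough.

**Theorem 4.** *MSBP is strongly NP-hard for $T=3$, with the same cost in every scenario, in each of the following cases:*

1. *the GC has an energy budget $E$ at no cost and a flexible generator of unit cost, so that $C^s(x)=(x_1+x_2+x_3-E)^+$;*
2. *the GC has two generators with linear costs, subject only to capacities and ramp limits.*

*Proof.* Let $N$ bound the numbers of vertices and edges of the graph, and let $B=4N+1$. Suppose that $x^*$ is an integer point with entries above $B$, and that for $\|x-x^*\|_\infty\le B$ the cost is an affine function plus

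$$(\xi_1+\xi_2+\xi_3)^+,\qquad \xi_t=\nu_t(x_t-x_t^*),\quad \nu_t\in\{-1,1\}.\tag{6}$$

Use the previous reduction with the cycle of hours $1,2,3,1$. Place the free sites at $\xi_t\in\{2v,2v+1\}$, for $1\le v\le N$. A link between sites $v$ and $v'$ uses the fixed site $\xi=-2v-2v'-1$ in the remaining hour. This site is disjoint from all free sites.

A link between hours $t$ and $t'$ has mixed difference $\nu_t\nu_{t'}$. The three differences have product one, so an odd number of them are positive. The reduction therefore applies without own load, provided the Lipschitz constant is bounded independently of the graph.

In case 1, take $E=6B$, $x^*=(2B,2B,2B)$ and $\nu=(1,1,1)$. The cost is 1-Lipschitz.

In case 2, let $\Gamma=3B$. Both generators start at zero and have capacity $4\Gamma$ and ramp limit $2\Gamma$. Their unit costs are $0$ and $1$. The output $y$ of the expensive generator must satisfy

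$$y_1\ge0,\qquad y_3\ge x_3-4\Gamma,\qquad y_2\ge\max\{x_3-6\Gamma,\ x_2-x_1-2\Gamma\}.$$

The first bound on $y_2$ follows from its own ramp limit. The second holds because the cheap generator produces at most $x_1$ in hour 1.

Let $x^*=\Gamma(1,4,7)$ and $\|x-x^*\|_\infty\le B$. Set $y$ equal to its lower bounds. Then $y$ is within $2B$ of $(0,\Gamma,3\Gamma)$, and $x-y$ is within $3B$ of $(\Gamma,3\Gamma,4\Gamma)$. The constraints that are tight at $x^*$ hold by construction, and the others hold because $\Gamma=3B$. Hence

$$C^s(x)=x_3+x_2-x_1-6\Gamma+(x_1-x_2+x_3-4\Gamma)^+,$$

which is (6) with $\nu=(1,-1,1)$. Globally, the cost is $\Gamma C_1(x/\Gamma)$ for a fixed polyhedral convex function $C_1$. It is thus Lipschitz on its domain, with a constant independent of $\Gamma$. □

## 3. A submodular framework

A submodular function on the closed sets of a given directed graph can be minimized in oracle-polynomial time (Grötschel et al., 1988, Chapter 10). Encoding an integer $g_e$ by the indicators $[g_e\ge h]$ gives the form that we need.

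> **(SFM)** Consider the integer vectors with entries in explicitly listed ranges that satisfy given constraints of the form $g_e\le g_{e'}$. A rational submodular function on this set that can be evaluated in polynomial time can be minimized in polynomial time.

### *3.1. Exact optimization over cells*

Lemma 1 and (SFM) solve MSBP on a grid, but a grid containing an optimal solution may be exponentially large. We therefore optimize only the position of each quantity relative to the residual demands. A linear program determines its exact value.

A *lattice model* with signs $\sigma$ represents a cost as $C^s(x)=\min_zF^s(x,z)$, subject to three conditions.

- Each auxiliary variable $z_e$ ranges over the union of a given list of closed bounded intervals, ordered from left to right. Intervals may be points, and consecutive ones may share an endpoint.
- The function $F^s$ is finite. It is submodular in $(x,z)$ after each $x_t$ is multiplied by $\sigma_t$.
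- Once an interval is chosen for every $z_e$, the epigraph of $F^s$ is the projection of a polyhedron that can be written down in polynomial time.

**Theorem 5.** *If all costs $C^s$ are given by lattice models with the same signs, then MSBP can be solved exactly in polynomial time. The solution can be chosen to have at most $|S|$ bids per hour.*

*Proof.* Let $0=\rho_0<\dots<\rho_N=\bar q$ list $0$, $\bar q$ and all residual demands between them. Define the *cells* $I_0=\{0\}$ and $I_g=[\rho_{g-1},\rho_g]$. No residual demand lies in the interior of a cell.

Assign a cell label $g_{ti}$ to each $Q_{ti}$, with $g_{t0}\le\dots\le g_{tn}$. Let $\hat Q$ be the strategy with entries $\rho_{g_{ti}}$. Let $h$ assign an interval label to each auxiliary variable of each scenario. Define

$$\varphi(g,h)=\min_{Q,z}\ \sum_sp_s\Big(F^s\big(x^s(Q),z^s\big)-\sum_t\pi_t^s(\hat Q)\,x_t^s(Q)\Big),\tag{7}$$

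where the strategy $Q$ and the variables $z$ lie in their labelled intervals. The feasible set is nonempty, since $Q=\hat Q$ is allowed.

*Step 1: (7) is a linear program.* Fix an hour and a scenario, and let $k=k(\hat Q)$. Every feasible $Q$ satisfies $Q_{k-1}\le\hat Q_{k-1}\le r_k$. It also satisfies $Q_k\ge r_{k+1}$, because $\hat Q_k>r_{k+1}$ and $r_{k+1}$ is not interior to the cell. By (2) and (3),

$$x(Q)=\min\{Q_k,r_k\}\in[r_{k+1},r_k].\tag{8}$$

Since $r_k$ is not interior to the cell either, $x(Q)$ is identically $Q_k$ or identically $r_k$. The prices in (7) are constants. Hence $\varphi$ can be evaluated in polynomial time.

*Step 2: minimizing $\varphi$ solves MSBP.* Since $Q\le\hat Q$, we have $\pi_t^s(Q)\ge\pi_t^s(\hat Q)$. The objective of (7) is therefore at least $-P(Q)$.

Conversely, given any strategy $Q$, choose for each entry the smallest label whose cell contains it. Then $Q_i>r_{i+1}$ if and only if $\hat Q_i>r_{i+1}$, so $Q$ and $\hat Q$ have the same spot prices. With an optimal $z$, the objective equals $-P(Q)$. Thus a minimizer of $\varphi$, followed by (7), yields an optimal strategy.

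*Step 3: $\varphi$ is submodular.* Suppose first that all signs are positive. Take two label vectors, with minimizers $(Q,z)$ and $(Q',z')$. Because the intervals are ordered, $(Q\vee Q',z\vee z')$ is feasible for the maximum of the labels. Likewise, $(Q\wedge Q',z\wedge z')$ is feasible for their minimum. By Lemma 1 and the submodularity of $F^s$, the sum of the cost terms does not increase.

For the revenue terms, fix an hour and a scenario. Assume $k=k(\hat Q)\le k'=k(\hat Q')$, and write $x=x(Q)$ and $x'=x(Q')$. By Lemma 1, the sum $\lambda_kx+\lambda_{k'}x'$ is replaced by

$$\lambda_k\max\{x,x'\}+\lambda_{k'}\min\{x,x'\}.$$

The two sums agree if $k=k'$. If $k<k'$, then (8) gives $x\ge r_{k+1}\ge r_{k'}\ge x'$, and they agree again.

If $\sigma_t=-1$, negate the labels $g_{ti}$. This exchanges maximum and minimum in hour $t$ and leaves the argument unchanged. The order constraints only join labels of the same hour, so they keep the form required by (SFM). There are polynomially many labels and label values, and (SFM) applies.

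*Step 4: the number of bids.* In each hour, replace the optimal curve by

$$Q'_i=\max\{x^s(Q):k^s(Q)\le i\},$$

with value zero if the set is empty. This curve has at most $|S|$ steps. Since $Q'\le Q$, no price falls and no sale rises. Taking $i=k^s(Q)$ in (3) shows that no sale falls. □

### *3.2. Difference models*

Write $v=(x,z)$, with auxiliary domains as above. A *difference model* has the form

$$F(v)=\sum_e\phi_e(v_e)+\sum_l\omega_l\big(\alpha_l(v_{e(l)})-\beta_l(v_{e'(l)})\big)^+.\tag{9}$$

The functions $\alpha_l$ and $\beta_l$ are nondecreasing. Each of $\phi_e,\alpha_l,\beta_l$ is affine on every interval of its variable, and a sale $x_t$ has the single interval $\mathbb R$. The weights lie in $[0,+\infty]$. An infinite weight imposes the constraint $\alpha_l\le\beta_l$.

A convex piecewise linear function of $v_e-v_{e'}$, including bounds on this difference, is of the form (9). This covers the terms $\psi_t^s$ in (1) and ramp limits on $y$.

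**Proposition 6.** *If every $C^s$ is given by a difference model, then MSBP can be solved, or shown to be infeasible, in polynomial time.*

*Proof.* A convex function of the difference of two nondecreasing univariate functions is submodular. With finite weights, (9) is therefore a lattice model.

Replace all infinite weights by a number $\Omega$. Write (7) with a variable $\xi_l\ge\max\{0,\alpha_l-\beta_l\}$ for each term. Its objective is $A+\Omega D$, where $D\ge0$ is the probability-weighted sum of the variables $\xi_l$ of the hard constraints.

The feasible polyhedra are pointed and do not depend on $\Omega$. Cramer's rule gives a polynomial bound $b$, valid for all labels, such that every vertex satisfies $|A|\le2^b$ and either $D=0$ or $D\ge2^{-b}$.

Take $\Omega=2^{2b+2}$. Every vertex with $D=0$ is then better than every vertex with $D>0$, whatever their labels. A vertex with $D=0$ exists exactly when the original problem is feasible. Apply Theorem 5 and return an optimal vertex of (7). □

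**Proposition 7.** *Suppose in addition that $\bar q$ and the residual demands are integers, that bid quantities must be integers, and that the auxiliary domains are finite lists. Then MSBP is one minimum cut problem, with $T(n+1)\bar q+2$ nodes and at most one further node per auxiliary value.*

*Proof.* For one hour, let $b_{ih}=[Q_i\ge h]$. This indicator is constant unless $1\le h\le\bar q$. In a given scenario,

$$[k(Q)\le i]=b_{i,r_{i+1}+1}.$$

By (3), for $h\ge1$ we have $[x\ge h]=b_{ih}$, where $i$ is the largest index with $r_i\ge h$. If there is no such index, the indicator is zero. The revenue is

$$\Big(\lambda_n-\sum_{i<n}(\lambda_{i+1}-\lambda_i)[k\le i]\Big)\sum_{h=1}^{\bar q}[x\ge h].$$

Since $r_{k+1}\le x\le r_k$, the product $[k\le i][x\ge h]$ equals $[k\le i]$ if $h\le r_{i+1}$, and $[x\ge h]$ otherwise. The revenue is thus affine in the indicators.

Encode the auxiliary variables by threshold indicators as well. The terms $\phi_e$ become affine, and

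$$(\alpha-\beta)^+=\int[\alpha>\theta]\,\big(1-[\beta>\theta]\big)\,d\theta$$

becomes a nonnegative combination of products $b(1-b')$ of indicators. Each such product is an arc. Affine terms are arcs from the source or to the sink, and order constraints are arcs of infinite capacity. □

### *3.3. Thermal units and fleets*

**Proposition 8.** *Plant (P1) has a difference model of polynomial size.*

*Proof.* The intervals of $y_t$ are $\{0\}$ and the pieces of the production cost. The status $u_t=[y_t>0]$ is nondecreasing in $y_t$ and constant on each interval. The shut-down cost is a nonnegative multiple of $(u_{t-1}-u_t)^+$.

The upward ramp constraint is $y_t\le\beta(y_{t-1})$, where $\beta(0)=V$ and $\beta(y)=y+R$ for $y\ge\underline y$. This function is nondecreasing because $V\le\underline y+R$. The downward constraint is symmetric.

For start-ups, let $v_t^h=\max\{u_t,\dots,u_{t-h+1}\}$. The difference $v_t^{h+1}-v_{t-1}^h$ indicates a start in hour $t$ after at least $h$ idle hours. The total start-up cost is therefore

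$$\sum_{t=1}^T\sum_{h=1}^H\delta_h\big(v_t^{h+1}-v_{t-1}^h\big).$$

Here $v_t^1=u_t$, and the values $v_0^h$ are constants. Every other $v_t^h$ has a nonnegative coefficient, because $\delta_h$ is nonnegative and nonincreasing. It can be replaced by an auxiliary variable in $[0,1]$, bounded below by each of $u_t,\dots,u_{t-h+1}$. □

For a fleet, the constraint $\sum_ju_{jt}=y_t$ is not preserved by coordinatewise maxima. Cumulative variables remove this obstacle, but each cycling term then involves four variables. We replace these terms by a smaller pairwise cost and show that the minimum does not change.

**Proposition 9.** *Plants (P2) and (P3) have difference models of polynomial size, in both their continuous and integer versions.*

*Proof.* Number the generators so that $K_1\ge\dots\ge K_m$, as is already the case in (P3), and set $K_{m+1}=0$. Let $U_{kt}=\sum_{j\le k}u_{jt}$, and let $\Delta$ denote the change from hour $t-1$ to hour $t$. Define

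$$W=\sum_{t,j}K_j(\Delta u_{jt})^+,\qquad \widetilde W=\sum_{t,k}(K_k-K_{k+1})(\Delta U_{kt})^+.$$

Subadditivity gives $\widetilde W\le W$. Equality holds if the schedule has no *swap*, that is, no hour in which one $u_j$ rises while another falls.

The remaining hourly cost in (P2) is $\sum_jf_j(u_{jt})$, with $U_{mt}=y_t$. In (P3), dispatch by merit order gives

$$\sum_ja_ju_{jt}+c_1y_t+\sum_{k<m}(c_{k+1}-c_k)(y_t-U_{kt})^+,\qquad 0\le y_t\le U_{mt}.$$

Substitute $u_{jt}=U_{jt}-U_{j-1,t}$. These costs, the capacity bounds and $\widetilde W$ then form a difference model in $(y,U)$. In the integer versions, the intervals of $U_{kt}$ are integer points. It suffices to prove that, for every feasible $y$, this model has a minimizer without swaps.

Consider a swap in hour $t$. Let $i$ be the first index with $\Delta u_{it}\ne0$, and let $j>i$ be the first index whose change has the opposite sign. Put

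$$D=\varepsilon\,\operatorname{sign}(\Delta u_{it})\,(e_i-e_j),$$

where $\varepsilon=1$ in the integer versions and $\varepsilon>0$ is small otherwise. We consider two modifications:

- *advancing* the swap replaces $u_{t-1}$ by $u_{t-1}+D$, and requires $t\ge2$;
- *delaying* it replaces $u_t$ by $u_t-D$.

Both respect the capacities and preserve $U_m$. They change $U_k$ only for $i\le k<j$. For these indices, $\Delta U_{kt}$ has the sign of $\Delta u_{it}$ and magnitude at least $\varepsilon$. Each modification therefore moves a value of $U_k$ towards its value in an adjacent hour, without passing it.

This cannot increase $\widetilde W$. Indeed, if $b'$ lies between $b$ and $c$, then

$$(b'-a)^++(c-b')^+\le(b-a)^++(b'-b)^++(c-b')^+=(b-a)^++(c-b)^+.$$

A move towards the preceding value is symmetric, and the case of the last hour is immediate.

CASE (P2). The set of minimizers is compact. Choose in it a schedule that minimizes $\Psi=\sum_{t,l}l\,|u_{lt}-u_{l0}|$, and suppose that it has a swap. Every separable convex function $\chi$ satisfies

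$$\chi(u_{t-1}+D)+\chi(u_t-D)\le\chi(u_{t-1})+\chi(u_t).\tag{10}$$

If $t\ge2$, apply (10) to $\chi=\sum_lf_l$. The cost changes of the two modifications have a nonpositive sum, so both modified schedules are minimizers. By (10), their changes in $\Psi$ also have a nonpositive sum. Each of these changes has the form $\varepsilon(\pm i\pm j)\ne0$. One modification thus decreases $\Psi$, a contradiction.

If $t=1$, then $\chi(u_0+D)\ge\chi(u_0)$ for $\chi=\sum_lf_l$, because $u_0$ is an economic dispatch. By (10), delaying does not increase the cost. It decreases $\Psi$ by $\varepsilon(i+j)$, again a contradiction.

CASE (P3). Choose a minimizer with the least value of $\Psi=\sum_{t,l}l\,u_{lt}$, and suppose that it has a swap. Delay the swap if $\Delta u_{it}<0$, and advance it otherwise. In the second situation, $u_{i,t-1}<\bar q_i$ and $u_{j,t-1}>0$, so the initial condition ensures $t\ge2$.

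Either way, online capacity moves from $j$ to $i<j$ in one hour. The hourly cost does not increase, since $a_i\le a_j$ and no $U_k$ falls. But $\Psi$ decreases, a contradiction. □

Propositions 6, 8 and 9 give the following result.

**Theorem 10.** *MSBP with costs (1) and one plant of type (P1), (P2) or (P3) can be solved exactly in polynomial time. The numbers of hours, scenarios, competitor bids and generators are all part of the input.*

### *3.4. Classification of production costs*

An *additive scheme* for MSBP($C$) returns a strategy whose profit is within $\varepsilon$ of the optimum, in time polynomial in the input size, $\bar\pi$, $\bar q$ and $1/\varepsilon$.

**Theorem 11.** *Fix a continuous piecewise linear function $C:\mathbb R^T\to\mathbb R$.*

1. *If $C$ is $\sigma$-submodular for some $\sigma$, then MSBP($C$) has an additive scheme. If $C$ is also convex, then MSBP($C$) can be solved exactly in polynomial time.*
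2. *Otherwise, MSBP($C$) is strongly NP-hard, and it has no additive scheme unless P = NP.*

*Proof.* In case 1, restrict all $Q_{ti}$ to multiples of $\bar q/N$. By Lemma 1 and (SFM), the best such strategy is found in time polynomial in the input size and $N$.

Rounding a strategy down to this grid lowers no spot price. By (3), it lowers each sale by at most $\bar q/N$. If $L$ is an $\ell_1$ Lipschitz constant of $C$, the loss is at most $T(\bar\pi+L)\bar q/N$. Choosing $N=\lceil T(\bar\pi+L)\bar q/\varepsilon\rceil$ gives the scheme.

If $C$ is convex, then $C(x+w^s)$ is a lattice model without auxiliary variables, and Theorem 5 applies.

In case 2, Theorem 3 gives strong NP-hardness. By (5), an additive scheme with $\varepsilon=\mu/(3|S|)$ would determine the size of a maximum cut in polynomial time. □

For example, consider a unit with output $0$ or $1$ that is online before the day begins. Over three hours, a minimum up time of two hours forbids only the profile $(0,1,0)$. With no production cost and a unit charge for deviations, $C$ is the $\ell_1$ distance to the other seven binary profiles. On $\{0,1\}^3$ it equals $(1-x_1)x_2(1-x_3)$. Its mixed differences require $\sigma_1=\sigma_2=\sigma_3$ and $\sigma_1\ne\sigma_3$, so MSBP($C$) is strongly NP-hard.

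## 4. Comparison with previous studies

Table 1 summarizes the results for a price maker under scenario uncertainty, with bids independent of the generators.

| Production model | Hours | Complexity | Source |
|---|---|---|---|
| Flexible generators with linear costs | uncoupled | polynomial | De Boeck et al. |
| Thermal unit (P1) and flexible resources | any number | polynomial | Theorem 10 |
| Fleet (P2) or (P3) and flexible resources | any number | polynomial | Theorem 10 |
| Energy budget and a flexible generator | 2 | polynomial | Theorem 5, $\sigma=(1,-1)$ |
| Energy budget and a flexible generator | 3 | strongly NP-hard | Theorem 4 |
| Two ramp-limited generators | 3 | strongly NP-hard | Theorem 4 |
| Minimum up time, deviation charges and uncertain own load | 3 | strongly NP-hard | Theorem 11 |

Table 1: Complexity of MSBP.

The hardness of SBP comes from packing generators into bids, and it disappears in SBP-R. The hardness in Theorem 4 has a different cause: it holds with unrestricted curves and convex costs, for which the problem of a price taker is a linear program. Conversely, the costs of (P1) are nonconvex and the problem is polynomial. Convexity of the cost is thus neither necessary nor, unless P = NP, sufficient for a price maker to bid optimally in polynomial time.

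## 5. Conclusion

Uniform-price clearing preserves the lattice of bid curves in every scenario. This yields exact polynomial algorithms for a whole day of bids with ramp limits and start-up costs, for the plants (P1)–(P3). For fixed finite convex piecewise linear costs with uncertain own load, submodularity up to signs characterizes the polynomial cases, unless P = NP.

We report no numerical experiments. The exact algorithm calls a linear program inside submodular minimization, so the minimum cut formulation is the more natural candidate for implementation. Two theoretical questions remain. The first is whether case 1 of Theorem 11 admits an exact polynomial algorithm for every nonconvex cost. The second is how well the hard cases, in particular hydro plants and fleets with individual ramp limits, can be approximated.

## References

Anderson, E. J., & Philpott, A. B. (2002). Optimal offer construction in electricity markets. *Mathematics of Operations Research*, *27*, 82–100.

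Baillo, A., Ventosa, M., Rivier, M., & Ramos, A. (2004). Optimal offering strategies for generation companies operating in electricity spot markets. *IEEE Transactions on Power Systems*, *19*, 745–753.

Bernardelli, A. M., & Gualandi, S. (2026). Single bids and bid curves in sequential electricity auctions: a convex hull result. arXiv:2612.19783.

Cohen, D. A., Cooper, M. C., Jeavons, P. G., & Krokhin, A. A. (2006). The complexity of soft constraint satisfaction. *Artificial Intelligence*, *170*, 983–1016.

D'Andreagiovanni, F., Felici, G., & Lacalandra, F. (2016). Revisiting the use of robust optimization for optimal energy offering under price uncertainty. arXiv:1601.01728.

De Boeck, J., Fortz, B., Labbé, M., Marcotte, É., Marcotte, P., & Savard, G. Bidding in day-ahead electricity markets: a dynamic programming framework.

de la Torre, S., Arroyo, J. M., Conejo, A. J., & Contreras, J. (2002). Price maker self-scheduling in a pool-based electricity market: a mixed-integer LP approach. *IEEE Transactions on Power Systems*, *17*, 1037–1042.

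Frangioni, A., & Gentile, C. (2006). Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research*, *54*, 767–775.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal*, *2*, 143–146.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *25*, 1333–1336.

Kumar, T. K. S. (2004). A polynomial-time algorithm for simple temporal problems with piecewise constant domain preference functions. In *Proceedings of AAAI*.

Pan, K., Zhou, K., & Guan, Y. (2016). Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042.

Philpott, A., & Schultz, R. (2006). Unit commitment in electricity pool markets. *Mathematical Programming*, *108*, 313–337.

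Picard, J.-C., & Ratliff, H. D. (1975). Minimum cuts and related problems. *Networks*, *5*, 357–370.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, *26*, 305–321.

Yannakakis, M. (1978). Node- and edge-deletion NP-complete problems. In *Proceedings of STOC* (pp. 253–264).

Yinjun-Wang, V., & Udell, M. (2026). Battery bidding under price uncertainty in wholesale electricity markets. arXiv:2606.14050.
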